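# Uniqueness of Least-Squares Geodesic Regression on Manifolds of Bounded Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend Fletcher's existence and uniqueness theorem for geodesic regression from symmetric spaces to all complete Riemannian manifolds with positive injectivity radius, $\|R\|\le K$ and $\|\nabla R\|\le\Lambda$. If the responses have diameter at most $r$, there is a unique best fit among minimal geodesics with residuals at most $r$, provided $r\le\frac15\min\{K^{-1/2},\Lambda^{-1/3}\}$ and $r$ is at most a sixth of the injectivity radius. This radius is independent of the dimension, sample size and design, and its dependence on $K$ and $\Lambda$ is optimal up to an absolute factor. We also prove global optimality. A stationary geodesic that is shorter than both the injectivity radius and $\pi/\sqrt K$, and has sufficiently small residuals, fits better than every other minimal geodesic. Finally, uniqueness fails on the unit sphere at radius $\pi/2$, and it fails at every radius on a surface of pinched negative curvature.

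**Keywords** Geodesic regression · Least squares · Jacobi fields · Bounded geometry

## 1 Introduction

Geodesic regression describes a manifold-valued response by a geodesic parameterized by a scalar covariate (Niethammer et al. 2011; Fletcher 2013). The geodesic is fitted by least squares, and its position and velocity are read as an intercept and a slope. This reading presupposes that the best fit is unique.

For the Fréchet mean, uniqueness is well understood. It holds in a ball whose radius depends only on the injectivity radius and an upper bound for the sectional curvature (Karcher 1977; Kendall 1990; Afsari 2011). Fletcher (2013, Theorems 2 and 3) stated an analogue for regression on symmetric spaces. The responses lie in a convex set of diameter less than $r$, and uniqueness is asserted among the *$r$-close* geodesics, which have residuals at most $r$ and do not cross the cut locus. His radius is $\pi/(4\sqrt K)$ for positive curvature at most $K$, and $1/\sqrt K$ for negative curvature at least $-K$. He asked whether the result extends beyond symmetric spaces, whether $\pi/4$ can be raised to Kendall's $\pi/2$, and whether the restriction to $r$-close geodesics can be lifted.

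The closest later result that we know is due to Hanik and von Tycowicz (2026). They prove local existence and uniqueness for a bi-invariant estimator on Lie groups, in a neighborhood that depends on the sample size and the design matrix. Schötz (2022) gives convergence rates for geodesic regression, which is a different question. Second derivatives of the exponential map at a fixed base point have been bounded by Kaul (1976) and Lezcano-Casado (2020), among others. We need the base point to move as well, and we need a bound in terms of the first derivative *at the endpoint*.

This paper addresses Fletcher's three questions.

1. Uniqueness holds on every complete manifold with positive injectivity radius and bounded $R$ and $\nabla R$, uniformly over designs (Theorem 2 and Corollary 1). The radius has the optimal order, and the assumption on $\nabla R$ cannot be dropped (Corollary 3).
2. The value $\pi/2$ is impossible. On the unit sphere every radius in $(1.4,\pi/2]$ fails (Corollary 2). However, any residual bound below $\pi/2$ works for short enough geodesics, and any length bound below $\pi$ works for small enough residuals. Both limits are sharp.
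3. On the manifolds in item 1, a sufficiently short stationary fit with sufficiently small residuals is optimal among all minimal geodesics, however far they are from the data (Theorem 3). If the manifold is Hadamard, this means among all geodesics.

On symmetric spaces our constant in Fletcher's one-radius formulation is $1/5$, so we do not recover his values $\pi/4$ and $1$. The published argument for those values uses a convexity claim that is false in general (Sect. 5.2). We do not rely on it.

## 2 Multiple Linear Regression

The main idea can be seen in $\mathbb R^n$. Join two lines $\gamma_0,\gamma_1:[0,1]\to\mathbb R^n$ by $\gamma_s=(1-s)\gamma_0+s\gamma_1$. For any origin $x_*$, the fitted value at $x$ moves with velocity $a+b$, where
$$a=\gamma_1(x_*)-\gamma_0(x_*),\qquad b=(x-x_*)(\gamma_1'-\gamma_0').$$
Half the squared residual at $x$ therefore has second derivative $\|a+b\|^2$ in $s$.

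Curvature adds an error of order $\|a\|^2+\|b\|^2$, which dominates if $a$ and $b$ nearly cancel. We prevent this by placing $x_*$ where the two lines are closest on $[0,1]$. Then $\langle a,b\rangle\ge0$ for every $x\in[0,1]$, and each observation can be treated separately. This is why our bounds do not involve the design.

## 3 Geodesic Regression

Let $M$ be a smooth, connected, complete Riemannian manifold. A *data set* is a finite list of pairs $(x_i,y_i)\in\mathbb R\times M$, $i=1,\dots,N$, with the $x_i$ not all equal. Repetitions are allowed. After an affine change of covariate, $\min x_i=0$ and $\max x_i=1$. Geodesics are parameterized on $[0,1]$ and identified with their initial conditions in $TM$. The least-squares energy is
$$E(\gamma)=\frac12\sum_{i=1}^N d(\gamma(x_i),y_i)^2 .$$
A geodesic is *stationary* if the differential of $E$ vanishes there. It is *minimal* if its length equals the distance between its endpoints.

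For $L,r>0$, define the compact set
$$\mathcal G(L,r)=\{\gamma:\ \|\gamma'\|\le L,\ \ d(\gamma(x_i),y_i)\le r\text{ for all }i\}.$$
We read Fletcher's cut locus condition as minimality. Thus an *$r$-close* geodesic is a minimal geodesic with all residuals at most $r$.

## 4 Geodesic Regression on Manifolds of Bounded Geometry

### 4.1 Bounded Geometry

We use the sign convention in which the Jacobi equation is $J''+R(J,T)T=0$. Throughout this section, there are constants $k,K,\Lambda\ge0$ such that the sectional curvature is at most $k^2$ and
$$\|R(X,Y)Z\|\le K,\qquad \|(\nabla_UR)(X,Y)Z\|\le\Lambda \tag{1}$$
for unit vectors $U,X,Y,Z$. We also assume
$$\iota=\min\{\operatorname{inj}M,\ \pi/k\}>0 .$$
One may always take $k=\sqrt K$. These assumptions hold on every compact manifold and every homogeneous Riemannian manifold. Symmetric spaces have $\Lambda=0$. On a Hadamard manifold one may take $k=0$ and $\iota=\infty$. Formulas with a vanishing parameter are interpreted as limits.

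We use three standard comparison results (Cheeger and Ebin 1975; Karcher 1977). They concern the closed ball of radius $\rho<\iota$ about a point $y$.

* **(F1)** On this ball $\frac12d(\cdot,y)^2$ is smooth, with Hessian at least $k\rho\cot k\rho$.
* **(F2)** On this ball $\|d\operatorname{Log}_y\|\le k\rho/\sin k\rho$.
* **(F3)** If $\rho<\iota/2$, the ball contains the unique minimal geodesic between any two of its points.

### 4.2 Second Derivative of the Exponential Map

We use the same variations as Fletcher (2013). Let $p(s)$ be a geodesic, and let $V(s)$ be a field along it with $D^2V/ds^2=0$. Dots denote covariant derivatives in $s$, and primes denote those in $t$. Set
$$a=\dot p,\qquad b=\dot V,\qquad \alpha(s,t)=\operatorname{Exp}(p(s),tV(s)),\qquad \eta(s)=\alpha(s,1).$$
The fields $a$ and $b$ are parallel along $p$. Write $T=\alpha'$, $J=\dot\alpha$ and $W=\dot J$, so that $\dot\eta=J(1)$ and $\ddot\eta=W(1)$. On any manifold,
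$$\begin{gathered}W''+R(W,T)T=-4R(J,T)J'-(\nabla_JR)(J,T)T-(\nabla_TR)(J,T)J,\\ W(0)=0,\qquad W'(0)=-R(a,V)a .\end{gathered}\tag{2}$$
This is the classical second-order geodesic deviation equation (Bażański 1977).

**Theorem 1** *Fix $s$, suppose $\|V(s)\|\le L$, and put $\omega=\sqrt K L$ and $m=\|a\|+\|b\|$. The following hold at $s$.*

*(i) We have $\|\dot\eta\|\le m\cosh\omega$ and $\|\ddot\eta\|\le B(L)m^2$, where*
$$B(L)=\big(KL(3+2\omega)+\Lambda L^2\big)\cosh^3\omega .$$

*(ii) If $kL<\pi/2$ and $\langle a,b\rangle\ge0$, then $\dot\eta\ne0$ unless $m=0$, and*
$$\|\ddot\eta\|\le C(L)\|\dot\eta\|^2,\qquad C(L)=\frac{\sinh\omega}{\omega}\cdot\frac{KL(2+k^2L^2)+\Lambda L^2}{\cos^2kL}.$$

Appendix A derives (2) and proves the theorem. We will apply it to $\varphi(s)=\frac12d(\eta(s),y)^2$ through the identity
$$\ddot\varphi=\operatorname{Hess}\big(\tfrac12d(\cdot,y)^2\big)(\dot\eta,\dot\eta)-\langle\operatorname{Log}(\eta,y),\ddot\eta\rangle. \tag{3}$$

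Any two elements $(p_0,V_0)$ and $(p_1,V_1)$ of $TM$ are joined by such a variation. Take a minimal geodesic $p(s)$ from $p_0$ to $p_1$, and interpolate linearly from $V_0$ to $V_1$ in a parallel frame. We call this a *connecting variation*. It satisfies $\|V(s)\|\le\max\{\|V_0\|,\|V_1\|\}$ for $0\le s\le1$.

### 4.3 Existence and Uniqueness

**Definition 1** A pair $(L,r)$ is *admissible* if $kL<\pi/2$ and there is $\rho\ge r$ with
$$L+2\rho<\iota,\qquad \sin kr\le\sin(k\rho)\cos(kL/2),\qquad C(L)<k\cot k\rho. \tag{4}$$

For $k=0$, this means $L+2r<\iota$ and $rC(L)<1$. Such a pair remains admissible for small $k>0$, so the proofs may assume $k>0$. Since $C(L)\to0$ as $L\to0$, every $r<\iota/2$ belongs to an admissible pair.

**Theorem 2** *Let $M$ be as in Sect. 4.1, and let $(L,r)$ be admissible. For every data set with $\mathcal G(L,r)\neq\emptyset$, the energy $E$ has exactly one minimizer in $\mathcal G(L,r)$. Every local minimizer relative to this class, and every stationary geodesic in it, equals that minimizer.*

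The proof rests on a statement about a single observation.

**Lemma 1** *Let $(L,r)$ be admissible. For $j=0,1$, let $\sigma_j(t)=\operatorname{Exp}(p_j,tV_j)$ satisfy $\|V_j\|\le L$ and $d(\sigma_j(1),y)\le r$. Suppose $\delta(t)=d(\sigma_0(t),\sigma_1(t))$ attains its minimum over $[0,1]$ at $t=0$. Then, along the connecting variation, $\ddot\varphi\ge0$ on $[0,1]$. The inequality is strict unless $\sigma_0=\sigma_1$.*

*Proof* We have $\delta(0)\le\delta(1)\le2r$, and hence $\delta\le 2r+L<\iota$ throughout. So $\delta^2$ is smooth, and the first variation formula gives
$$\langle a,b\rangle=\tfrac12(\delta^2)'(0)\ge0 .$$
Theorem 1(ii) therefore applies to every curve $\eta_t=\alpha(\cdot,t)$, $0\le t\le 1$. The remaining task is to keep $\eta_1$ near $y$.

We first show that $\delta\le2\rho$. Where $\delta>0$, let $X_j$ and $Y_j$ be the norms of the components of $\sigma_j'$ normal and tangent to the minimal geodesic joining $\sigma_0(t)$ to $\sigma_1(t)$. Then $(\delta')^2\le2(Y_0^2+Y_1^2)$. By the second variation formula, $\delta''$ is at least the minimum of $\int_0^\delta(f'^2-k^2f^2)$ over scalar functions with boundary values $X_0,X_1$. Since $k\delta<\pi$, this gives
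$$\delta''\ge k\,\frac{(X_0^2+X_1^2)\cos k\delta-2X_0X_1}{\sin k\delta}\ge-k(X_0^2+X_1^2)\tan\frac{k\delta}2 .$$
Thus $u=\sin(k\delta/2)$ satisfies $u''+k^2L^2u\ge0$ wherever $u>0$. With $g(t)=\cos(kL(t-\frac12))$, this reads $(g^2(u/g)')'\ge0$. So $u/g$ attains its maximum at $0$ or $1$, and
$$u\le\frac{\sin kr}{\cos(kL/2)}\le\sin k\rho .$$
This proves $\delta\le2\rho$.

Choose $\rho_1\in(\rho,\iota/2)$ with $C(L)<k\cot k\rho_1$. If $\eta_t$ stays within $\rho_1$ of a point $z$, then (3), (F1) and Theorem 1(ii) give
$$\frac{d^2}{ds^2}\,\tfrac12d(\eta_t,z)^2\ \ge\ \rho_1\big(k\cot k\rho_1-C(L)\big)\|\dot\eta_t\|^2\ \ge\ 0. \tag{5}$$
Consequently, if both endpoints of $\eta_t$ are within $\rho$ of $z$, then $\max_s d(\eta_t(s),z)$ cannot lie in $(\rho,\rho_1]$.

Now move the pair $(t,z)$ continuously in two stages. First let $t$ run from $0$ to $1$, with $z$ the midpoint of $\sigma_0(t)$ and $\sigma_1(t)$. Then keep $t=1$ and move $z$ to $y$ along the minimal geodesic. The endpoints of $\eta_t$ stay within $\rho$ of $z$. In the first stage this follows from $\delta\le2\rho$. In the second it follows from (F3), applied to the balls of radius $r$ about the $\sigma_j(1)$.

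Initially $\eta_0=p$ is a minimal geodesic with midpoint $z$, so the maximum is at most $\rho$. By continuity it remains at most $\rho$. Hence (5) holds for $t=1$ and $z=y$. Strictness follows from Theorem 1(ii). □

*Proof (Theorem 2)* A minimizer exists by compactness. Let $\gamma_0\ne\gamma_1$ belong to $\mathcal G(L,r)$, and let $x_*\in[0,1]$ minimize $d(\gamma_0(x),\gamma_1(x))$. Join the two elements $(\gamma_j(x_*),\gamma_j'(x_*))$ by the connecting variation $(p(s),v(s))$, and set
$$\gamma_s(x)=\operatorname{Exp}\big(p(s),(x-x_*)v(s)\big). \tag{6}$$
Apply Lemma 1 with $V(s)=(x_i-x_*)v(s)$ and $y=y_i$. Each term of $E(\gamma_s)$ is convex in $s$, and strictly convex if $x_i\ne x_*$. Convexity keeps every residual at most $r$, and $\|v(s)\|\le L$. So $\gamma_s\in\mathcal G(L,r)$.

Any two distinct members of the class are thus joined within it by a path along which $E$ is strictly convex. If $\gamma_0$ is a local minimizer or is stationary, the initial derivative is nonnegative. Hence $E(\gamma_1)>E(\gamma_0)$. □

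We now specialize to Fletcher's formulation. Let $D$ be the diameter of the responses, and let $\varsigma^2=\frac1N\sum(x_i-\bar x)^2$.

**Corollary 1** *Suppose $M$ is complete and satisfies (1), and that $r>0$ satisfies*
$$D\le r\le\min\Big\{\frac1{5\sqrt K},\ \frac1{5\Lambda^{1/3}},\ \frac{\operatorname{inj}M}6\Big\}.$$
*Then $E$ has exactly one minimizer among the $r$-close geodesics. If also $4D\le\varsigma r$, it is the unique minimizer among all minimal geodesics.*

*Proof* An $r$-close geodesic has length at most $2r+D\le3r<\operatorname{inj}M$. So the $r$-close class equals $\mathcal G(3r,r)$. It contains the constant geodesic at $y_1$.

Take $k=\sqrt K$, $L=3r$ and $\rho=1.1r$. Then $kL\le0.6$ and $L+2\rho=5.2r<\iota$. The second condition in (4) follows from $\sin k\rho\ge1.09\sin kr$ and $\cos0.3>0.95$. For the third, $KLr\le0.12$ and $\Lambda L^2r\le0.072$ give
$$\rho C(L)\le1.1\cdot1.062\cdot\frac{0.12\cdot2.36+0.072}{0.681}<0.62<k\rho\cot k\rho .$$
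Theorem 2 gives the first claim.

For the second, let $\gamma$ be minimal, with length $\ell$ and residuals $e_i$, and suppose it fits at least as well as the constant $y_1$. Then $\frac1N\sum e_i^2\le D^2$. Minimality gives $\ell|x_i-x_j|\le e_i+e_j+D$. Taking the root mean square over all $(i,j)$ yields $\sqrt2\,\varsigma\ell\le3D$. Some $e_j$ is at most $D$, and $\varsigma\le\frac12$, so
$$e_i\le\ell+2D\le4D/\varsigma\le r\quad\text{for all }i.$$
Thus $\gamma$ is $r$-close. □

Equally spaced designs have $\varsigma^2\ge1/12$. For them the second condition holds whenever $D\le r/14$, whatever the sample size.

### 4.4 Global Optimality

The next theorem allows every length below $\iota$. It also removes the closeness condition on competitors, with no assumption on the design.

**Theorem 3** *Let $M$ be as in Sect. 4.1, and let $0<L<\iota$. There is $r_0>0$, depending only on $L,\iota,k,K,\Lambda$, such that the following hold for all $r\le r_0$ and all data sets with $\mathcal G(L,r)\ne\emptyset$.*

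*(i) The conclusions of Theorem 2 hold for $\mathcal G(L,r)$.*

*(ii) If $\gamma_0\in\mathcal G(L,r)$ is stationary, then every minimal geodesic $\gamma_1$ satisfies*
$$E(\gamma_1)\ge E(\gamma_0)+\frac1{32}\sum_{i=1}^Nd(\gamma_0(x_i),\gamma_1(x_i))^2,$$
*and $\gamma_0$ is the unique minimizer of $E$ among minimal geodesics.*

*Proof* Fix $L_1\in(L,\iota)$, and define
$$c=\cosh(\sqrt KL_1),\qquad\beta=\frac{kL_1}{\sin kL_1},\qquad\delta_0=\frac{L_1-L}{1+c},$$
$$A=\max\{1+\beta(1+c),\ 3+2L/\delta_0\},\qquad H=A^2B(L_1).$$
Put $\Delta=4(1+cA)r$ and $\rho=r+cA\Delta$. Choose $r_0$ so that $r\le r_0$ implies
$$\rho\le\min\{\delta_0,\ \iota/4,\ 1/(16H)\}.$$

Let $\gamma_0\in\mathcal G(L,r)$, let $\gamma_1$ be minimal, and put $\delta_i=d(\gamma_0(x_i),\gamma_1(x_i))$ for $1\le i\le N$. Use the family (6), now with $x_*$ a design point at which $\delta_i$ is smallest. Fix $i$, and use the notation of Sect. 4.2 with $V(s)=(x_i-x_*)v(s)$, $y=y_i$ and $\delta=\delta_i$. Then $\|a\|\le\delta$ and $\|V_0\|\le L$. Minimality of $\gamma_1$ gives $\|V_1\|\le L+2\delta$. We claim that
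$$\|a\|+\|b\|\le A\delta. \tag{7}$$

If $\delta\ge\delta_0$, this follows from $\|b\|\le2L+2\delta$. Otherwise, let $\tilde V$ be the parallel translate of $V_0$ to $p_1$, and let $q=\operatorname{Exp}(p_1,\tilde V)$. Theorem 1(i), applied to a parallel field, gives $d(q,\eta(0))\le c\delta$. So a minimal geodesic from $q$ to $\eta(1)$ has length at most $(1+c)\delta$ and stays within $L_1$ of $p_1$. The map $\operatorname{Log}_{p_1}$ sends its endpoints to $\tilde V$ and $V_1$. By (F2),
$$\|b\|=\|V_1-\tilde V\|\le\beta(1+c)\delta,$$
which proves (7).

*Case $\delta\le\Delta$.* Since $\Delta\le\rho\le\delta_0$, we have $\|V(s)\|\le L_1$. Theorem 1(i) gives $\|\dot\eta\|\le cA\delta$ and $\|\ddot\eta\|\le H\delta^2$. In particular, $\eta$ stays within $\rho$ of $y$. Its speed is at least $\delta$ somewhere, and hence at least $\delta-H\delta^2\ge\delta/2$ everywhere. As $k\rho\le\pi/4$, the Hessian bound in (F1) exceeds $\frac12$. By (3),
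$$\ddot\varphi\ge\delta^2/8-\rho H\delta^2\ge\delta^2/16. \tag{8}$$
Therefore $\varphi(1)-\varphi(0)-\dot\varphi(0)\ge\delta^2/32$.

*Case $\delta>\Delta$.* The triangle inequality gives $\varphi(1)-\varphi(0)\ge\delta^2/2-r\delta$. Theorem 1(i) at $s=0$ and (7) give $|\dot\varphi(0)|\le rcA\delta$. Therefore $\varphi(1)-\varphi(0)-\dot\varphi(0)\ge\delta^2/4$.

If $\gamma_0$ is stationary, the terms $\dot\varphi(0)$ sum to zero over $i$, which proves the inequality in (ii). If every $\delta_i$ vanishes, then $\gamma_0$ and $\gamma_1$ are minimal geodesics with the same endpoints, at distance less than $\operatorname{inj}M$. So they coincide.

For (i), let $\gamma_1\in\mathcal G(L,r)$. It is minimal, and $\delta_i\le2r\le\Delta$ for all $i$. Thus (8) holds for every term, and the proof of Theorem 2 applies. □

## 5 Counterexamples

### 5.1 A Necessary Condition

Nonconvexity of an energy does not by itself give two minimizers. Here we can produce them, because observations clustered near $x=0$ can add an almost linear term to the energy. The fixed point step below is modeled on arguments for the convexity of Chebyshev sets (see Klee 1961).

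**Theorem 4** *Let $M$ be complete. Let $p,y\in M$ and $V\in T_pM$ satisfy $\|V\|<L$ and $d(\operatorname{Exp}_pV,y)<r$. Suppose*
$$f(u)=\tfrac12d(\operatorname{Exp}_pu,y)^2$$
*is smooth near $V$, and its Hessian at $V$ has a negative eigenvalue. Then, for every $\varepsilon>0$, there is a data set for which $E$ has at least two minimizers in $\mathcal G(L,r)$. Its responses are $p$, $y$ and a point within $\varepsilon$ of $p$. All its minimizers start within $\varepsilon$ of $p$.*

*Proof* The compact set $U=\{u:\|u\|\le L,\ f(u)\le r^2/2\}$ contains a closed ball of some radius $\theta>0$ about $V$. For a large integer $n$ and $\lambda\in T_pM$ with $\|\lambda\|\le r^2/\theta$, take the data
$$n^6\text{ copies of }(0,p),\qquad n^3\text{ copies of }\big(n^{-2},\operatorname{Exp}_p(\lambda/n)\big),\qquad\text{one copy of }(1,y).$$
All estimates below are uniform in $\lambda$. In normal coordinates at $p$, write $(q,u)$ for the initial conditions of a geodesic starting near $p$.

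The geodesics $(0,u)$ with $u\in U$ belong to $\mathcal G(L,r)$ and have energy $O(n)$. So every minimizer has $\|q\|=O(n^{-5/2})$. For geodesics obeying this bound and having speed at most $L$,
$$\gamma(n^{-2})=n^{-2}u+O(n^{-5/2}).$$
Within distance $O(1/n)$ of $p$, Riemannian and coordinate distances agree up to a factor $1+O(n^{-2})$. Hence, uniformly over these geodesics,
$$E=\tfrac12n^6\|q\|^2+\tfrac12n\|\lambda\|^2+f(u)-\langle\lambda,u\rangle+o(1).$$
The velocity $u_n$ of any minimizer therefore satisfies
$$f(u_n)-\langle\lambda,u_n\rangle\le\min_{u\in U}\big(f(u)-\langle\lambda,u\rangle\big)+o(1). \tag{9}$$

Suppose that, for infinitely many $n$, the minimizer is unique for every $\lambda$. For large $n$ we may restrict to geodesics with $d(\gamma(0),p)\le r/2$, and these satisfy the constraint at $n^{-2}$ automatically. The minimization is then over a compact set independent of $\lambda$. So $u_n(\lambda)$ is continuous.

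When $\|\lambda\|=r^2/\theta$, testing (9) with $u=V+\theta\lambda/\|\lambda\|$ gives
$$\langle\lambda,u_n(\lambda)-V\rangle\ge r^2/2-o(1)>0 .$$
By Brouwer's theorem, $u_n(\lambda_n)=V$ for some $\lambda_n$. Pass to a subsequence with $\lambda_n\to\lambda$. Then (9) shows that $V$ minimizes $f-\langle\lambda,\cdot\rangle$ over $U$. This contradicts the negative eigenvalue.

Thus for every large $n$, some $\lambda$ gives two minimizers. Taking $n$ large also gives the claims involving $\varepsilon$. □

We say that *uniqueness fails at radius $r$* if some data set, with responses in a geodesically convex set of diameter less than $r$, has two best fits among the $r$-close geodesics.

### 5.2 The Sphere

Put $\psi(\ell)=(\ell-\sin\ell\cos\ell)/\sin^2\ell$ for $0<\ell<\pi$, and $\psi(\pi)=\infty$.

**Corollary 2** *The following hold on the unit sphere $S^2$.*

*(i) If $0<L\le\pi$, $0<r\le\pi/2$ and $\cot r<\psi(L)$, then some data set has two minimizers in $\mathcal G(L,r)$.*

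*(ii) Uniqueness fails at every radius $r\in(1.4,\pi/2]$.*

*Proof* Take $a=0$ and $\|V\|=\ell\in(0,\pi)$, so that $\ddot\varphi=\operatorname{Hess}f(b,b)$. Let $e_1=T/\ell$ and $e_2$ form a parallel orthonormal frame. For real $\tau,h$, choose $b$ so that
$$J=\tau t\,e_1+g\,e_2,\qquad g(t)=h\sin(\ell t)/\sin\ell .$$
Equation (2) becomes $W_1''=4\ell gg'$ and $W_2''+\ell^2W_2=-4\ell\tau g$, with zero initial data. Solving gives
$$\dot\eta=\tau e_1+he_2,\qquad\ddot\eta=h^2\psi(\ell)\,e_1-2\tau h\big(\ell^{-1}-\cot\ell\big)e_2 .$$
Let $y=\operatorname{Exp}(\eta,\rho\nu)$, with $\nu$ a unit vector and $0<\rho<\pi$. Then (3) reads
$$\ddot\varphi=\Big[\langle\nu,\dot\eta\rangle^2+\rho\cot\rho\,\big(\|\dot\eta\|^2-\langle\nu,\dot\eta\rangle^2\big)\Big]-\rho\langle\nu,\ddot\eta\rangle. \tag{10}$$

For (i), take $\tau=0$, $h=1$ and $\nu=e_1$. Then $\ddot\varphi=\rho(\cot\rho-\psi(\ell))$. This is negative for $\ell$ just below $L$ and $\rho$ just below $r$, so Theorem 4 applies.

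For (ii), take $\ell=\pi/2$, $\rho=1.4$, $\tau=2$, $h=-1$ and
$$\nu=-\cot\rho\;e_1+\sqrt{1-\cot^2\rho}\;e_2 .$$
The spherical law of cosines gives $d(p,y)=1.4$. Here $\cot\rho=0.1724\ldots$ and $\ddot\eta=\frac\pi2e_1+\frac8\pi e_2$. The bracket in (10) is less than $2.6$, while $\rho\langle\nu,\ddot\eta\rangle>3.1$.

Apply Theorem 4 to $\mathcal G(\pi,r)$, which is the $r$-close class. For small $\varepsilon$, the responses span a convex triangle of diameter at most $1.4+\varepsilon<r$. The minimizers have length at most $\varepsilon+1.4+r<\pi$, so they do not even reach the cut locus. □

By (i), no $r>0$ works for $L=\pi$, and no $L>0$ works for $r=\pi/2$. The ranges $L<\iota$ in Theorem 3 and $r<\iota/2$ in Theorem 2 are therefore sharp on the sphere.

*Remark* The argument in Fletcher (2013, Sect. 4.3) claims that each term of $E$ has positive second derivative along arbitrary variations of the type in Sect. 4.2. On $S^2$, take $0\neq a\perp V$ and $b=-(\ell\cot\ell)a$. Then $\dot\eta=0$, while (2) gives
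$$\ddot\eta=\Big(2\int_0^1\|J\|^2dt-\|a\|^2\Big)T(1).$$
The coefficient tends to $-\|a\|^2/3$ as $\ell\to0$. By (3), $\ddot\varphi<0$ for suitable $y$ arbitrarily close to $\eta$. This is why we choose the origin $x_*$ separately for each pair of geodesics.

### 5.3 Negatively Curved Surfaces

**Corollary 3** *Let $0<\theta<1/2$.*

*(i) If $K>0$ and $\Lambda\ge27K^{3/2}$, there is a Hadamard surface satisfying (1) on which uniqueness fails at every radius $r>6\Lambda^{-1/3}$.*

*(ii) There is a Hadamard surface with curvature in $[-1,-1+2\theta]$ on which uniqueness fails at every radius $r>0$.*

*Proof* For a smooth positive function $\mu$, put
$$\kappa(w,h)=-K\Big(1-\theta+\theta\sin\frac{\mu(w)h}{\theta K}\Big).$$
Solve $G_{hh}=-\kappa G$ with $G(w,0)=1$ and $G_h(w,0)=0$. The metric $G^2dw^2+dh^2$ on $\mathbb R^2$ has curvature $\kappa<0$, and it is complete because $G\ge1$. The axis $h=0$ is a geodesic. On it, $\kappa=-(1-\theta)K$ and $\kappa_h=-\mu$.

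Let $(p,V)$ generate a segment of the axis of length $\ell\le K^{-1/2}$, and suppose $\mu\equiv27/\ell^3$ on this segment. Put $\xi=\ell\sqrt{(1-\theta)K}\le1$. Take $a=0$ and $J=g\,\partial_h$, where
$$g(t)=\frac{\sinh\xi t}{\sinh\xi}\ge\frac t{\sinh1}.$$
The normal component of (2) is $W_2''-\xi^2W_2=\mu\ell^2g^2$, with zero initial data. Hence
$$W_2(1)\ge\mu\ell^2\int_0^1(1-t)g^2dt\ge\frac{\mu\ell^2}{12\sinh^21}>\frac{\mu\ell^2}{17}.$$
For $y=\operatorname{Exp}(\eta,\ell\,\partial_h)$, equation (3) gives $\ddot\varphi=1-\ell W_2(1)<0$.

Since $d(p,y)\le2\ell$, Theorem 4 with $L=3r$ shows that uniqueness fails at every $r>2\ell$. Here we use that on a Hadamard surface all geodesics are minimal, and taking convex hulls preserves diameter.

For (i), take $\mu\equiv\Lambda$ and $\ell=3\Lambda^{-1/3}$. Then $\|\nabla R\|=|\kappa_h|\le\Lambda$. For (ii), take $K=1$ and $\mu=27j^3$ on $[2j,2j+1]$, and use $\ell=1/j$ for $j=1,2,\dots$ □

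These examples determine the order of the best radius. For $K>0$, let $r(K,\Lambda)$ be the infimum of the radii at which uniqueness fails on some complete manifold satisfying (1) and $\operatorname{inj}M\ge\pi/\sqrt K$. Then
$$\tfrac15\min\{K^{-1/2},\Lambda^{-1/3}\}\ \le\ r(K,\Lambda)\ \le\ 6\min\{K^{-1/2},\Lambda^{-1/3}\}. \tag{11}$$
The lower bound is Corollary 1. The upper bound is Corollary 3(i) when $\Lambda\ge27K^{3/2}$. Otherwise $K^{-1/2}<3\Lambda^{-1/3}$, and it follows from Corollary 2(ii), rescaled to the sphere of curvature $K$.

## 6 Discussion

The uniqueness theory of geodesic regression differs from that of the Fréchet mean. The mean is unique on every Hadamard manifold. The regression geodesic need not be, even for arbitrarily concentrated data and almost constant curvature. By (11), the additional scale that matters is $\Lambda^{-1/3}$, which cannot be seen on symmetric spaces.

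The exact constants remain open. On the unit sphere, our results place the threshold in Fletcher's formulation between $1/5$ and $1.4$, and they neither prove nor refute his value $\pi/4$. We also do not know whether $\cot r>\psi(L)$ suffices for uniqueness in $\mathcal G(L,r)$ on the sphere. By Corollary 2(i), that condition would be optimal.

## Appendix A: Proof of Theorem 1

We use $D_sD_t-D_tD_s=R(J,T)$ and $D_sT=J'$. Commuting twice gives
$$D_sJ''=W''+(\nabla_TR)(J,T)J+R(J',T)J+2R(J,T)J'.$$
Differentiating the Jacobi equation gives
$$D_sJ''=-(\nabla_JR)(J,T)T-R(W,T)T-R(J,J')T-R(J,T)J'.$$
The first Bianchi identity gives $R(J,J')T+R(J',T)J=R(J,T)J'$, and the differential equation in (2) follows. At $t=0$ we have $J=a$, $J'=b$, $W=\dot a=0$ and $W'=\dot b-R(a,V)a=-R(a,V)a$.

In a parallel frame, $R(\cdot,T)T$ has norm at most $\omega^2$. Comparing the integral form of the Jacobi equation with that of $z''=\omega^2z$ gives
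$$\|J(t)\|\le\|a\|\cosh\omega t+\|b\|\frac{\sinh\omega t}\omega,\qquad\|J'(t)\|\le\|a\|\,\omega\sinh\omega t+\|b\|\cosh\omega t .$$
Apply variation of constants to (2), using $\sinh(\omega(1-t))\le(1-t)\sinh\omega$. This yields
$$\|W(1)\|\le\frac{\sinh\omega}\omega\Big[KL\|a\|^2+\int_0^1(1-t)\big(4KL\|J\|\|J'\|+2\Lambda L^2\|J\|^2\big)dt\Big]. \tag{12}$$

*Part (i).* The bounds above give $\|J\|\le m\cosh\omega$ and $\|J'\|\le(1+\omega)m\cosh\omega$. Substitute these into (12) and use $\sinh\omega\le\omega\cosh\omega$.

*Part (ii).* If $m=0$, then $J=W=0$. So assume $m>0$, and put $\zeta=kL<\pi/2$. Wherever $u=\|J\|$ is positive, the sectional curvature bound gives $u''+\zeta^2u\ge0$. Equivalently,
$$\Big(\cos^2(\zeta t)\,\big(u/\cos\zeta t\big)'\Big)'\ge0 .$$
If $a\ne0$, then $u(0)>0$ and $u'(0)=\langle a,b\rangle/\|a\|\ge0$. If $a=0$, then $u'(0^+)=\|b\|>0$. In both cases $u/\cos\zeta t$ is positive and nondecreasing on $(0,1]$. Hence $J(1)\ne0$, and
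$$I:=2\int_0^1(1-t)\|J\|^2dt\le\frac{\|J(1)\|^2}{\cos^2\zeta}.$$

Next, $(\frac12\|J\|^2)''\ge\|J'\|^2-\zeta^2\|J\|^2$. Taylor's formula and $\langle a,b\rangle\ge0$ give
$$2\int_0^1(1-t)\|J'\|^2dt\le\|J(1)\|^2-\|a\|^2+\zeta^2I .$$
Insert $4\|J\|\|J'\|\le2\|J\|^2+2\|J'\|^2$ into (12). The terms in $\|a\|^2$ cancel, and the bracket is at most
$$KL\big(\|J(1)\|^2+(1+\zeta^2)I\big)+\Lambda L^2I\ \le\ \frac{KL(2+\zeta^2)+\Lambda L^2}{\cos^2\zeta}\,\|J(1)\|^2 .$$
This proves (ii). □
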